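# Sharp Bandwidth Conditions for a Corrected Continuous Contour Monte Carlo Algorithm With Gains of Order 1/t

Claude

*Autonomous unpublished manuscript*

The continuous contour Monte Carlo (CCMC) algorithm of Liang (2007) estimates a log-marginal density by adding a kernel of shrinking bandwidth at each sample. We show that its published convergence theorem fails under nested lattice refinement. We then determine when the algorithm converges once the lattice and its normalization are removed and the kernel is reflected at the boundary. We assume that the marginal and desired densities are bounded above and away from zero on a $d$-dimensional cube, that the gains behave like $\rho/t$, that the bandwidths $h_t$ vary regularly with negative index, and that the sampler makes global moves. For the logistic kernel, continuous densities, and either $d\le2$ or small $\rho$, the estimate converges uniformly with probability one if and only if $th_t^d/\log t\to\infty$. For the normal kernel the same condition is necessary, and it is sufficient with an extra factor $(\log\log t)^{d/2}$ in the denominator. Without continuity, these sufficient conditions give convergence at every Lebesgue point. Convergence in mean holds under the same bandwidth conditions for all $d$ and $\rho$. The estimate is not truncated, and one Markov chain step per update is enough.

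Key Words: Kernel density estimation; Metadynamics; Stochastic approximation; Strong uniform consistency; Wang-Landau algorithm.

## 1. INTRODUCTION

Let $f(x)\propto\psi(x)$ be a density on a Borel subset $\mathcal X$ of a Euclidean space, and let $\lambda$ map $\mathcal X$ to $\mathcal Y=[0,1]^d$. We wish to estimate the density $\xi$ of $\lambda(X)$ when $X\sim f$. An important case is the normalizing constant of a spatial model, viewed as a function of the parameters. There $\xi$ ranges over so many orders of magnitude that samples from $f$ say almost nothing about most of $\mathcal Y$. The Wang-Landau algorithm (Wang and Landau 2001) and its descendants therefore sample from $f$ divided by a running estimate of $\xi\circ\lambda$.

When $\mathcal Y$ is replaced by a finite partition, convergence was established by Liang, Liu, and Carroll (2007), Atchadé and Liu (2010), and Fort et al. (2015). Liang (2009) allowed kernel smoothing across the cells of a fixed partition, with the estimate confined to a compact set. These results recover finitely many cell probabilities.

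Kernel updates on a continuum appear in metadynamics (Laio and Parrinello 2002), in Zhou et al. (2006), and in CCMC (Liang 2007). Benaïm and Bréhier (2019) and Benaïm, Bréhier, and Monmarché (2020) proved almost sure convergence of related self-interacting diffusions. Their kernel is fixed, so the limit is a regularized version of the target. Dama, Parrinello, and Voth (2014) and Badanin and Rogacheva (2026) studied the deterministic mean equation of metadynamics, again at fixed bandwidth. The latter authors obtained uniform convergence on the circle for continuously differentiable targets, and divergence on an interval when the kernel has no boundary correction. Theorem 1 of Liang (2007) does let the bandwidth vanish, and it asserts almost sure convergence at the lattice points. We shall see that it fails when the lattice is refined indefinitely.

For a kernel estimate built from independent observations, the classical condition for strong uniform consistency is $th_t^d/\log t\to\infty$ (Deheuvels 1974; Bertrand-Retali 1978). In this article we show that the same threshold governs a corrected CCMC algorithm with gains of order $1/t$ and a sampler that makes global moves, although the samples come from a chain driven by the estimate itself. The equivalence is exact for the logistic kernel and continuous positive densities, when $d\le2$ or the gain constant is small. For the normal kernel it is exact up to a power of $\log\log t$. We know of no earlier necessary and sufficient bandwidth condition for an algorithm of this type.

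Several tools are borrowed. Relative entropy serves as a Lyapunov function in Dama, Parrinello, and Voth (2014) and Fort et al. (2015). The Poisson equation method is that of Benveniste, Métivier, and Priouret (1990), and we solve that equation by the contraction argument of Hairer and Mattingly (2011). The norm in Lemma 3 occurs in Bussi, Laio, and Parrinello (2006) and is standard in online kernel learning (Ying and Zhou 2017). The passage from rescaling to a Liouville theorem is a familiar device for differential equations (Gidas and Spruck 1981).

Section 2 recalls CCMC and explains why it needs correction. Section 3 presents the corrected algorithm, the main theorem and its proof. Section 4 treats the spatial autologistic model, and Section 5 lists what remains open.

## 2. A BRIEF REVIEW OF CONTINUOUS CONTOUR MONTE CARLO

Take $d=2$ and a uniform desired distribution. CCMC stores values $\widehat g^{(t)}(z)$ at the $N_t$ nodes of a rectangular lattice, starting from $\widehat g^{(0)}=1$. Bilinear interpolation extends them to a function $\widehat\xi^{(t)}$. The gains $\delta_t$ are positive and nonincreasing, with $\sum\delta_t=\infty$ and $\sum\delta_t^2<\infty$. The two bandwidths may depend on the samples, but are at most $\delta_t^\gamma$, where $1/2<\gamma\le1$.

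**CCMC algorithm**

(a) **(Sampling)** Generate $M$ samples from the density proportional to $\psi/(\widehat\xi^{(t)}\circ\lambda)$.

(b) **(Estimate updating)** Evaluate the normal kernel estimate of the transformed samples at the nodes, and rescale the values to numbers $\zeta^{(t)}(z)$ with sum one. Add $\delta_t\{\zeta^{(t)}(z)-1/N_t\}$ to $\log\widehat g^{(t)}(z)$.

(c) **(Lattice refinement)** Refine the lattice if a spacing exceeds four times the corresponding bandwidth.

Theorem 1 of Liang (2007) states that almost surely, for some constant $c$,
$$\log\widehat\xi^{(t)}(z)\to c+\log\xi(z)\quad\text{at every node }z.\tag{2.1}$$

That article leaves the details of step (c) open. We take the lattices to be nested, give new nodes their interpolated values, and refine until each spacing is at most four bandwidths. We take the initial spacings to be at most $4\delta_0^\gamma$. Put $b_t=\delta_{\max(t-1,0)}^\gamma$ and $\sigma=\sum_t\delta_tb_t^2$. This sum is finite, and it tends to zero when the gains are scaled down.

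**Proposition 1.** *For every target and every sample path, $\int|\log\widehat\xi^{(t)}|\le80\sigma$ for all $t$. If $\xi(y)\propto e^{y_1}$ and step (a) draws exact samples, then (2.1) has probability at most $CM\sigma e^{80\sigma}$, where $C$ is an absolute constant.*

*Proof:* At iteration $t$ the bandwidths are at most $b_t$ and the spacings are at most $4b_t$. Hence $1/N_t\le16b_t^2$, and $\log\widehat\xi^{(t)}\ge-16\sigma$.

On each cell, take the largest positive part of $\log\widehat g^{(t)}$ over the four corners. The resulting step function dominates $(\log\widehat\xi^{(t)})_+$, and refinement does not increase it. A node belongs to at most four cells, so step (b) raises its integral by at most $64\delta_tb_t^2$. Thus $\int(\log\widehat\xi^{(t)})_+\le64\sigma$, which proves the first claim.

In the second case, these bounds and Jensen's inequality show that each transformed sample $y_k$ has conditional density at most $e^{1+80\sigma}$. Bound $\zeta^{(t)}(z)$ by the sum over $k$ of the ratio of the $k$th kernel at $z$ to its value at the node nearest $y_k$. This ratio increases with each bandwidth, so
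$$\zeta^{(t)}(z)\le e^4\sum_{k=1}^M\exp\{-|z-y_k|^2/(2b_t^2)\}.$$
Therefore $\mathbb E\sum_t\delta_t\zeta^{(t)}(1,0)\le CM\sigma e^{80\sigma}$. Comparing the corners $(1,0)$ and $(0,0)$, we see that (2.1) forces this sum to be at least one. Markov's inequality finishes the proof. □

Thus (2.1) is not an almost sure statement. Moreover, for any admissible gains, Fatou's lemma rules out convergence in measure to $c+\log\xi$ whenever $\inf_c\int|c+\log\xi|>80\sigma$. The cause is the normalization in step (b), which in effect divides the gain by the growing number of nodes. The proposition does not concern finite runs on a lattice chosen in advance.

## 3. CORRECTED CONTINUOUS CONTOUR MONTE CARLO

### 3.1 The Algorithm and Its Convergence

Let $K$ be the standard normal density on $\mathbb R^d$ or the logistic kernel $\prod_ie^{-x_i}(1+e^{-x_i})^{-2}$. Write $K_h(x)=h^{-d}K(x/h)$, and define the reflected kernel
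$$K_h(y,z)=\sum_{\epsilon\in\{-1,1\}^d}\ \sum_{j\in\mathbb Z^d}K_h(y-\epsilon z-2j),\qquad y,z\in\mathcal Y,$$
where $\epsilon z$ is the coordinatewise product. It is symmetric and integrates to one over $\mathcal Y$. Functions on $\mathcal Y$ are extended to $\mathbb R^d$ by reflection in the faces, so that $K_h\phi:=\int K_h(\cdot,z)\phi(z)dz$ is an ordinary convolution.

For continuous $V$ on $\mathcal Y$, let $f_V\propto\psi e^{-V\circ\lambda}$. Its marginal is $p_V=\xi e^{-V}/Z_V$, with $Z_V=\int\xi e^{-V}$. Let $T_V$ be a Markov kernel, measurable in $V$, that leaves $f_V$ invariant. Fix a desired density $\pi$, a batch size $M\ge1$ and any $X_0$. Put $V_0=0$ and $U_t=V_{M\lfloor t/M\rfloor}$.

**Corrected CCMC algorithm**

(a) **(Sampling)** Draw $X_t$ from $T_{U_{t-1}}(X_{t-1},\cdot)$, and set $Y_t=\lambda(X_t)$.

(b) **(Estimate updating)** Set
$$V_t=V_{t-1}+\delta_t\{K_{h_t}(\cdot,Y_t)-K_{h_t}\pi\}.\tag{3.1}$$

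Here $t$ counts samples, and the working density changes once every $M$ samples. We write $\|\cdot\|$ for the supremum norm and assume the following.

- **(A1)** The densities $\xi$ and $\pi$ are measurable, bounded, and bounded away from zero on $\mathcal Y$.
- **(A2)** The sequences $\delta_t$ and $h_t$ are deterministic, positive and nonincreasing. Moreover, $t\delta_t\to\rho\in(0,\infty)$, and $h_t$ is regularly varying with index $-\gamma<0$.
- **(A3)** There are constants $c,C>0$ and an integer $m$ with the following properties.
  - (i) If $\|V-V'\|\le1$, then the measure $|T_V(x,\cdot)-T_{V'}(x,\cdot)|$ is at most $C\|V-V'\|$ times the sum of $T_V(x,\cdot)$ and the point mass at $x$.
  - (ii) Let $X'\sim T_V(x,\cdot)$ and $y=\lambda(x)$. On the event $\lambda(X')\ne y$, the variable $\lambda(X')$ has a subprobability density lying between $c$ and $C$ times $z\mapsto\min\{1,e^{V(y)-V(z)}\}$.
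  - (iii) For each $P<\infty$ there is $\eta>0$ such that, whenever $\|p_V\|\le P$, some probability measure $\nu_V$ satisfies $T_V^m(x,\cdot)\ge\eta\nu_V$ for all $x$.

Condition (A3) is checked for standard samplers in Sections 3.6 and 4. Since $\int V_t=0$, the intended limit is
$$V_*=\log(\xi/\pi)-\int\log(\xi/\pi).$$
Let $\ell_t=\log t$ for the logistic kernel and $\ell_t=\log t\,(\log\log t)^{d/2}$ for the normal kernel. The bandwidth condition is
$$th_t^d/\ell_t\to\infty.\tag{3.2}$$

**Theorem 1.** *Assume (A1)–(A3).*

*(a) Under (3.2), almost surely $\sup_t\|V_t\|<\infty$ and $V_t\to V_*$ in $L^r(\mathcal Y)$ for every finite $r$.*

*(b) There is $c_*>0$, depending only on $d$ and $K$, with the following property. Suppose that (3.2) holds, and that either $d\le2$ or $\rho\|\pi\|\le c_*\gamma$. Then almost surely $V_t(y)\to V_*(y)$ simultaneously at all common Lebesgue points $y$ of $\xi$ and $\pi$. If $\xi$ and $\pi$ are continuous, the convergence is uniform on $\mathcal Y$.*

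*(c) If $\liminf th_t^d/\log t<\infty$, then almost surely $V_t$ has no uniform limit. If $\liminf th_t^d<\infty$, then on no sample path does $V_t$ converge in measure.*

Adding constants to $V_t$ cannot restore uniform convergence in (c), because $\int V_t=0$. The proof occupies Sections 3.2–3.5. Condition (3.2) is assumed in Sections 3.2–3.4.

### 3.2 Counting and Averaging

The letters $c,C$ denote positive constants that may change from line to line. They are deterministic until stated otherwise. Put $\mathcal E(x)=e^{-|x|/2}$, and define $\mathcal E_h(y,z)$ as for $K$. Let $\widehat K$ be the characteristic function of $K$, and let $\kappa(\omega)=-\omega\cdot\nabla\log\widehat K(\omega)$. We use three facts.

- **(K1)** $K>0$ and $K(x)+|\nabla K(x)|\le Ce^{-|x|}$.
- **(K2)** $\widehat K>0$, $|\omega|^2\widehat K(\omega)\le C$, $\kappa\ge0$, and $\widehat K+\kappa\ge c$.
- **(K3)** Let $\chi(Q)=1$ for the logistic kernel and $\chi(Q)=\{8\log(2Q)\}^{1/2}$ for the normal kernel. For $Q\ge1$ and $|z|\le1/\chi(Q)$,
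$$|\nabla K(x+z)|\le C\{\chi(Q)K(x)+\mathcal E(x)/Q\}.$$

For the logistic kernel, these follow from the boundedness of $\nabla\log K$ and the formula $\widehat K(\omega)=\prod_i\prod_{j\ge1}(1+\omega_i^2/j^2)^{-1}$. For the normal kernel, the left side of (K3) is at most $2e\chi K(x)$ when $|x|\le\chi$, and at most $Ce^{-|x|^2/4}\le C\mathcal E(x)/Q$ otherwise.

By the uniform convergence theorem and Potter's bound (Bingham, Goldie, and Teugels 1987, sec. 1.5), $h_{\lfloor sn\rfloor}/h_n\to s^{-\gamma}$ locally uniformly in $s>0$, and
$$h_n/h_j\le C(j/n)^{\gamma/2}\quad(j\le n),\qquad\text{whence}\quad\sum_{j\le n}\delta_j/h_j\le C/h_n.\tag{3.3}$$

Write $p_t=p_{V_t}$, $Z_t=Z_{V_t}$, $P_t=\|p_t\|$, and
$$a_t=\frac1{th_t^d},\qquad\Gamma_t=\sum_{j\le t}\delta_j,\qquad S_t=\sum_{j\le t}\delta_jK_{h_j}(\cdot,Y_j).$$
Then $S_t-\|\pi\|\Gamma_t\le V_t\le S_t$ and $a_t=o(1/\log t)$. Each of $\|V_t-V_{t-1}\|$, $\|U_t-U_{t-1}\|$ and $\|U_t-V_t\|$ is at most $Ca_t$. We may therefore use $V_t$ in place of $U_t$ in (A3)(ii).

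Let $\mathcal F_k$ be the history up to time $k$. Say that a *jump* occurs at $k$ if $Y_{k+1}\ne Y_k$. The jump density is comparable to $\min\{1,p_k(z)/p_k(Y_k)\}$, so
$$c/P_k\le\Pr(\text{jump at }k\mid\mathcal F_k)\le C/p_k(Y_k).\tag{3.4}$$

A *block* is an interval of integers $B=[u,v]$ with $v\le2u$. Put $P_B=\max_{k\in B}P_k$. For a dyadic cube $A\subset\mathcal Y$ of volume $|A|$, let $N(A)$ count the $k\in B$ with $Y_k\in A$. Let $I(A)$ be the sum over $k\in B$ of the conditional probabilities of a jump that ends in $A$. Let $J(A)$ be the same sum for jumps that start in $A$. Always $I(A)\le Cu|A|$.

**Lemma 1.** *Almost surely, for all blocks with $u$ large enough and all dyadic cubes with $|A|\ge1/u$,*
$$I(A)\le3J(A)+C\log u,\qquad J(A)\le3I(A)+C\log u,\tag{3.5}$$
$$N(A)\le CP_B(u|A|+\log u),\tag{3.6}$$
$$\sup_y\sum_{k\in B}\delta_k\mathcal E_{h_k}(y,Y_k)\le C\min(P_B,\log u).\tag{3.7}$$
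*The inequalities (3.5) do not require (3.2).*

*Proof:* Let $R$ be a sum of adapted indicators and $\bar R$ the sum of their conditional means. Then $\exp\{\beta R-(e^\beta-1)\bar R\}$ has mean at most one. Taking $\beta=\pm1$ gives
$$(1-e^{-1})\bar R-4\log u\le R\le(e-1)\bar R+4\log u$$
outside an event of probability $2u^{-4}$. For each $u$ there are $O(u^2)$ pairs $(v,A)$. The numbers of jumps ending in $A$ and starting in $A$ differ by at most one. The Borel-Cantelli lemma now gives (3.5), and (3.6) follows from (3.4).

Let $A$ have side between $h_u/2$ and $h_u$. Each visit to $A$ during $B$ raises $S_k$ by at least $ca_u$ throughout $A$. After $Ca_u^{-1}\log u$ visits, therefore, $V_k\ge2\Gamma_v$ on $A$ for the rest of the block. On the other hand, $\int S_k=\Gamma_k$, so $V_k\le2\Gamma_v$ on at least half of $\mathcal Y$. From then on a jump from $A$ has probability at least $c$, and (3.5) bounds the remaining visits by $C(u|A|+\log u)$.

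Together with (3.6), this gives $N(A)\le Cu|A|\min(P_B,\log u)$. Finally, $\mathcal E_{h_k}\le C\mathcal E_{h_u}$ on $B$, and $\sum_A|A|\sup_{z\in A}\mathcal E_{h_u}(y,z)\le C$ for cubes of this size. This proves (3.7). □

Summing (3.7) over dyadic blocks gives the rough bound
$$\|V_t\|=O(\log^2t)\quad\text{almost surely}.\tag{3.8}$$

With $\langle\cdot,\cdot\rangle$ the $L^2$ inner product, define
$$L_t=\int\pi\log(\pi/p_t),\qquad D_t=\langle p_t-\pi,K_{h_{t+1}}(p_t-\pi)\rangle.$$
The operator $K_h$ is diagonal in the orthonormal cosine basis of $\mathcal Y$, with eigenvalue $\widehat K(h\omega)$ at frequency $\omega$. In particular $D_t\ge0$.

**Lemma 2.** *Almost surely, for every $P<\infty$, uniformly over blocks with $P_B\le P$ as $u\to\infty$,*
$$\Big\|V_{v+1}-V_u-\sum_{k\in B}\delta_{k+1}K_{h_{k+1}}(p_k-\pi)\Big\|=o(1),\tag{3.9}$$
$$L_{v+1}-L_u\le-\sum_{k\in B}\delta_{k+1}D_k+o(1/\log u).\tag{3.10}$$

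*Proof:* Fix an integer $P$, on which constants may depend. We first show that
$$\Big|\sum_{k\in B}\{\phi_k(Y_{k+1})-\langle p_k,\phi_k\rangle\}\Big|\le C\{a_uu|A|+(u|A|\log u)^{1/2}+\log u\}\tag{3.11}$$
in two cases. In the first, $\phi_k=1_A$ for a dyadic cube with $|A|\ge1/u$. In the second, $A=\mathcal Y$ and $\phi_k=u\delta_{k+1}K_{h_{k+1}}(p_k-\pi)$. In both cases $\|\phi_k\|\le C$ and $\|\phi_k-\phi_{k-1}\|\le C(a_u+\varepsilon_k)$, where
$$\varepsilon_k=\log(h_k/h_{k+1})+u(\delta_k-\delta_{k+1}),\qquad\sum_{k\in B}\varepsilon_k\le C.$$

Regard functions of $y$ as functions of $x$ through $\lambda$. Put $g=|A|+1_A$ and $\|\phi\|_g=\|\phi/g\|$. Suppose $\|p_U\|\le2P$. Write $T=T_U$, and let $\Pi$ denote integration against $f_U$. Both operators are bounded in $\|\cdot\|_g$, uniformly in $A$. For some $\eta\in(0,1)$, the minorization (A3)(iii) holds, and (A3)(ii) gives
$$T^m1_A\le(1-\eta)1_A+C_0|A|.$$

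Consider the seminorm
$$[\phi]=\sup_{x,x'}\frac{|\phi(x)-\phi(x')|}{b|A|+1_A(x)+1_A(x')},\qquad b=4C_0/\eta.$$
It is equivalent to $\|\phi-\Pi\phi\|_g$, uniformly in $A$. Cancelling the common part $\eta\nu_U$, we obtain
$$|T^m\phi(x)-T^m\phi(x')|\le[\phi]\{(1-\eta)b|A|+T^m1_A(x)+T^m1_A(x')\},$$
so that $[T^m\phi]\le(1-\eta/2)[\phi]$. Hence $R=\sum_{j\ge0}(T^j-\Pi)$ is bounded in $\|\cdot\|_g$, uniformly in $A$ and $U$. For a second such function $U'$,
$$R-R'=R(T-T')R'-\Pi(T-T')R'R'.$$
By (A3)(i), both $T-T'$ and $R-R'$ have operator norm at most $C\|U-U'\|$.

Let $T_k,R_k$ correspond to $U_k$, and put $\varphi_k=R_k\phi_k$. Up to an error $O(a_u|A|)$, caused by replacing $p_k$ with $p_{U_k}$, the $k$th summand in (3.11) is
$$\{\varphi_k(X_{k+1})-T_k\varphi_k(X_k)\}+\{T_k\varphi_k(X_k)-T_k\varphi_k(X_{k+1})\}.$$
By (3.6), $\sum_Bg(X_k)\le C(u|A|+\log u)$. After summation by parts, the second terms contribute at most $C+C\sum_B(a_u+\varepsilon_k)g(X_k)$.

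The first terms, set to zero when $P_k>P$, are bounded martingale differences with conditional variances at most $Cg(X_k)$. Freedman's (1975) inequality states that a martingale with increments bounded by $C$ has absolute value at least $x$ and total conditional variance at most $s^2$ with probability at most $2\exp\{-x^2/(2s^2+2Cx)\}$. A union bound and the Borel-Cantelli lemma prove (3.11).

For (3.9), fix $\varepsilon>0$. Cut $B$ into $O(1/\varepsilon)$ blocks of length at most $\varepsilon u$, and cut $\mathcal Y$ into dyadic cubes of side between $\varepsilon h_u/2$ and $\varepsilon h_u$. By (K1) and (A2), for large $u$ the function $(k,z)\mapsto\delta_{k+1}K_{h_{k+1}}(y,z)$ is within $C\varepsilon u^{-1}\mathcal E_{h_u}(y,z)$ of a function that is constant on each product of a small block and a cube. For these cubes the right side of (3.11) is $o(u|A|)$, so the step function contributes $o(1)$, uniformly in $y$. The remainder contributes at most $C\varepsilon$, by (3.7). This proves (3.9).

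For (3.10), put $\Delta=V_{k+1}-V_k$. For large $k$ we have $\|\Delta\|\le1$, and so
$$L_{k+1}-L_k=\langle\pi,\Delta\rangle+\log\langle p_k,e^{-\Delta}\rangle\le\langle\pi-p_k,\Delta\rangle+\langle p_k,\Delta^2\rangle.\tag{3.12}$$
The last term is at most $P\|\Delta\|\int|\Delta|\le Ca_u\delta_{k+1}$. With $\phi_k$ as in the second case, the first term equals
$$-\delta_{k+1}D_k-u^{-1}\{\phi_k(Y_{k+1})-\langle p_k,\phi_k\rangle\}.$$
By (3.11), the total error over $B$ is $O\{a_u+(u^{-1}\log u)^{1/2}\}=o(1/\log u)$. □

### 3.3 Stability

The next lemma shows that the decrease in (3.10) exceeds the error whenever $L_t$ is large.

**Lemma 3.** *There is a constant $L^*$ such that almost surely, for all large $t$, $L_t\ge L^*$ implies $D_t\ge1/\log t$.*

*Proof:* For a function with cosine coefficients $\phi_\omega$, put $\|\phi\|_h^2=\sum_\omega\phi_\omega^2/\widehat K(h\omega)$. This Hilbert norm has reproducing kernel $K_h(y,z)$. By (K2), it does not increase when $h$ decreases. Let $H_t=V_t(Y_t)-\langle\pi,V_t\rangle$. Expanding the square in (3.1), and using the boundedness of $a_t$, we get
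$$\|V_t\|_{h_t}^2\le\|V_{t-1}\|_{h_{t-1}}^2+2\delta_tH_t+C\delta_t.\tag{3.13}$$

By (A3)(ii), upward jumps contribute at most $C\sup_{x>0}xe^{-x}$ to the conditional mean of $V_t(Y_{t+1})-V_t(Y_t)$. Downward jumps contribute at most
$$-c\int\{V_t(Y_t)-V_t(z)\}_+dz\le-cH_t/\|\pi\|.$$
It follows that
$$cH_t\le C+(H_t-H_{t+1})+\{H_{t+1}-\mathbb E(H_{t+1}\mid\mathcal F_t)\}.$$
Multiply by $\delta_t$ and sum. By (3.8) and summation by parts, the middle terms have bounded partial sums. The last terms form a martingale whose conditional variances are summable, again by (3.8), so it converges. Thus (3.13) gives $\|V_t\|_{h_t}^2\le C\log t$ for large $t$.

Since $V_t=\log\xi-\log p_t-\log Z_t$ and $\int p_t\log(p_t/\pi)\ge0$,
$$L_t-C\le\langle V_t,\pi-p_t\rangle\le\|V_t\|_{h_{t+1}}D_t^{1/2}\le(CD_t\log t)^{1/2}.$$
The lemma follows. □

**Lemma 4.** *Almost surely, $\sup_t\|V_t\|<\infty$ and $\sup_th_t\|\nabla V_t\|<\infty$.*

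*Proof:* Put $G_t=\langle\pi,V_t\rangle-\min V_t$. By (A1),
$$|\log P_t-(G_t-L_t)|\le C.\tag{3.14}$$
The increment $\Delta=V_t-V_{t-1}$ satisfies $\Delta\ge-\|\pi\|\delta_t$ and $|\langle\pi,\Delta\rangle|\le\|\pi\|\delta_t$. Using the identity in (3.12), we conclude that for $1\le k\le n$,
$$\max\{L_n-L_k,\ G_n-G_k,\ |\langle\pi,V_n-V_k\rangle|\}\le C\log(n/k).\tag{3.15}$$

For a constant $b$ to be chosen, define
$$\Lambda_t=L_t+\max(L_t+b,G_t).$$
Suppose that $\Lambda_t$ is unbounded. Then there are times $n\to\infty$ such that $\Lambda_n\to\infty$ and $\Lambda_k\le\Lambda_n$ for all $k\le n$. We rule out both possible forms of such a record.

*Case 1: $G_n\le L_n+b$.* Here $L_n\to\infty$ and $L_k\le L_n$ for $k\le n$. For $n/2\le k\le n$, (3.15) gives $L_k\ge L_n-C$, and so
$$G_k-L_k\le\Lambda_n-2L_k\le b+C.$$
Thus $P_k\le Ce^b$ on this block. By Lemma 3 and (3.10), $L_n-L_{\lceil n/2\rceil}\le-c/\log n+o(1/\log n)<0$, a contradiction.

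*Case 2: $G_n>L_n+b$.* Here $P_n\ge ce^b$. No constant below depends on $b$. Since $G_k+L_k\le G_n+L_n$, (3.15) improves to
$$|G_n-G_k|+|L_n-L_k|\le C\log(n/k).$$
Hence $|\min V_n-\min V_k|\le C\log(n/k)$. Let $y_0$ minimize $V_n$. For $1\le k\le n$ we obtain
$$S_n(y_0)-S_k(y_0)\le C\log(n/k),\qquad|\log(P_k/P_n)|\le C+C\log(n/k).\tag{3.16}$$
For $n/2<k\le n$ we also have
$$V_k(y_0)\le V_n(y_0)+C\le\min V_k+C.\tag{3.17}$$

We next bound the gradient near $y_0$. Put $Q=\min(P_n,\log n)$, $B_i=(2^{-i-1}n,2^{-i}n]$, and $Q_i=2^{C_1i}Q$ with $C_1$ large. By (3.16) and (3.7),
$$\sum_{j\in B_i}\delta_jK_{h_j}(y_0,Y_j)\le C(i+1),\qquad\sum_{j\in B_i}\delta_j\mathcal E_{h_j}(y_0,Y_j)\le CQ_i$$
for every block late enough for Lemma 1 to apply. The other blocks lie in a fixed finite set of indices and contribute $o(1/h_n)$ to the gradient.

We have $\chi(Q_i)\le C(i+1)\chi(Q)$, and $h_n/h_j\le C2^{-\gamma i/2}$ on $B_i$. So if $|y-y_0|\le c_1h_n/\chi(Q)$ with $c_1$ small, (K3) applies with parameter $Q_i$ to all terms from $B_i$. The terms $K_{h_j}\pi$ are controlled by (3.3). For $k\le n$ and such $y$,
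$$|\nabla V_k(y)|\le\frac C{h_n}\Big\{1+\chi(Q)\sum_{i\ge0}(i+1)^22^{-\gamma i/2}\Big\}\le\frac{C\chi(Q)}{h_n}.$$

Choose a dyadic cube $A$ containing $y_0$, inside this ball, with $|A|\ge ch_n^d/\chi(Q)^d$. By (3.17), $V_k\le\min V_k+C$ on $A$ for all $k\in B_0$. Hence on the block $B_0$ we have $I(A)\ge cn|A|$. Also $p_k\ge cP_k\ge cP_n$ on $A$, so (3.4) gives $J(A)\le CN(A)/P_n$.

Since $Q\le\log n$, condition (3.2) yields $n|A|/\log n\to\infty$. Therefore (3.5) gives $N(A)\ge cP_nn|A|$. Each visit raises $S_k(y_0)$ by at least $ca_n$, and (3.16) implies
$$C\ge ca_nN(A)\ge cP_n/\chi(P_n)^d.$$
This bounds $P_n$ by a constant that does not depend on $b$, which is a contradiction if $b$ is large.

Thus $\Lambda_t$ is bounded. **From here to the end of Section 3.4, constants may depend on the sample path.** Since $L_t\ge0$, both $G_t$ and $P_t$ are bounded. Also
$$-\min V_t=\int(V_t-\min V_t)\le G_t/\inf\pi,$$
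so $V_t\ge-C$. Together with Jensen's inequality, this gives $c\le Z_t\le C$. Summing (3.7) over dyadic blocks and using (K1) and (3.3), we get $\|\nabla V_t\|\le C/h_t$.

Finally, suppose that $\max V_t$ is unbounded. Take record times $n$ of this maximum, with maximizers $y_n$. By (3.7), $V_k(y_n)\ge V_n(y_n)-C\to\infty$ for $n/2\le k\le n$. The gradient bound and the boundedness of $p_k$ then give $K_{h_{k+1}}p_k(y_n)\to0$, uniformly in these $k$. By (3.9),
$$V_n(y_n)-V_{\lceil n/2\rceil}(y_n)\le-\rho(\log2)\inf\pi+o(1)<0,$$
which contradicts the record property. □

### 3.4 Convergence

*Proof of Theorem 1(a):* By Lemma 4, $p_t$ is bounded above and away from zero. Hence $L_t\le\int(p_t-\pi)^2/p_t\le C\|p_t-\pi\|_2^2$.

Approximate $\xi$ and $\pi$ within $\varepsilon\le1$ in $L^2$ by smooth functions $\xi'$ and $\pi'$. Then $F_t=\xi'e^{-V_t}/Z_t-\pi'$ is within $C\varepsilon$ of $p_t-\pi$ in $L^2$. For large $t$ we have $\|\nabla F_t\|_2\le C/h_t$, with $C$ independent of $\varepsilon$. Splitting the cosine expansion at $|\omega|=R/h_{t+1}$ gives
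$$L_t\le\frac{CD_t}{\min_{|\omega|\le R}\widehat K(\omega)}+C(\varepsilon+1/R)^2.$$
So for each $\eta>0$ there is $c_\eta>0$ such that, for large $t$, $L_t\ge\eta$ implies $D_t\ge c_\eta$.

Choose $R'$ with $c_\eta\rho\log R'>1+\sup_tL_t$. Apply (3.10) to the boundedly many blocks covering $[n/R',n)$. For large $n$, some $u$ in this interval has $L_u<\eta$, since otherwise $L_n<0$. Applying (3.10) from $u$ onward gives $L_n\le\eta+o(1)$. Thus $L_t\to0$.

By Pinsker's inequality and boundedness, $\log p_t\to\log\pi$ in every $L^r$ with $r$ finite. Since $\int V_t=0$,
$$\log Z_t=\int\log(\xi/p_t)\to\int\log(\xi/\pi).\tag{3.18}$$
The identity $V_t=\log(\xi/p_t)-\log Z_t$ finishes the proof. □

Part (a) still allows errors on sets of diameter comparable to $h_t$. We exclude them by magnifying the estimate to that scale. The following deterministic lemma identifies the possible limits.

**Lemma 5.** *Let $\theta>0$ and $b(s)=e^{-\theta s}$. Let $w$ be a bounded continuous solution on $\mathbb R\times\mathbb R^d$ of*
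$$\partial_sw=K_{b(s)}*(e^{-w}-1),\tag{3.19}$$
*such that $w(s,\cdot)$ has Lipschitz constant at most $C/b(s)$. If $d\le2$, or if $\theta\ge\theta_*$ for a constant $\theta_*$ depending only on $d$ and $K$, then $w=0$.*

*Proof:* Put $q=e^{-w}$. Integrate (3.19) from $s_0$, take a difference in $x$, and let $s_0\to-\infty$. This shows that $w$ is continuously differentiable in $x$, and that each partial derivative $v=\partial_iw$ satisfies
$$v(s)=\int_{-\infty}^s(\partial_iK_{b(u)})*q(u)\,du,\qquad\partial_sv=-K_{b(s)}*(qv).\tag{3.20}$$
It suffices to prove $v=0$, because zero is the only solution of $w'=e^{-w}-1$ that is bounded on $\mathbb R$. The hypotheses are preserved on replacing $w$ by
$$w(s+s_0,\ x_0+b(s_0)x).\tag{3.21}$$
We need therefore only prove $v(0,\cdot)=0$.

*The case $d\le2$.* Let $\mu_0$ be continuous with compact support. For $s\le0$, solve the linear equation $\partial_s\mu_s=q(s)\,(K_{b(s)}*\mu_s)$ in $L^1\cap L^2$. By (3.20), $\langle\mu_s,v(s)\rangle$ is constant in $s$.

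Put $\Phi(s)=\langle\mu_s,K_{b(s)}*\mu_s\rangle$, and let $\widehat\mu_s$ be the unitary Fourier transform. By (K2) and the lower bound on $q$,
$$\Phi'(s)=2\int q\,(K_b*\mu_s)^2dx+\theta\int\kappa(b\omega)\widehat K(b\omega)|\widehat\mu_s|^2d\omega\ge2c\,\Phi(s).$$
Thus $\Phi(-r)\le Ce^{-2cr}$, and we may take $c\le1$.

By (K1), convolution with $K_{b'}$ is bounded in $L^1$ with weight $e^{|x|/(2b)}$, uniformly for $b'\le b$. Gronwall's inequality gives
$$\int e^{|x|/(2b(-r))}|\mu_{-r}|\,dx\le Ce^{C_1r}.$$
For $r\ge1$ and $u\le-r$, let $F_u=(\partial_iK_{b(u)})*\mu_{-r}$. By (K2) and (K1) respectively,
$$\|F_u\|_2\le\frac{C\Phi(-r)^{1/2}}{b(u)}\le\frac{Ce^{-cr}}{b(u)},\qquad\int e^{|x|/(2b(u))}|F_u|\,dx\le\frac{Ce^{C_1r}}{b(u)}.$$

Split $\mathbb R^d$ at the radius $2(C_1+1)rb(u)$, and use the Cauchy-Schwarz inequality inside the ball. Since $d\le2$ and $b(u)\ge1$,
$$\|F_u\|_1\le Cr^{d/2}b(u)^{d/2-1}e^{-cr}+Ce^{-r}\le Cre^{-cr}.$$
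Use this bound for $-C_2r\le u\le-r$, where $C_2=1+(C_1+1)/\theta$. For smaller $u$, use $\|F_u\|_1\le Ce^{C_1r+\theta u}$. The first formula in (3.20) now gives
$$|\langle\mu_0,v(0)\rangle|=|\langle\mu_{-r},v(-r)\rangle|\le\|q\|\int_{-\infty}^{-r}\|F_u\|_1du\le Cr^2e^{-cr}.$$
Let $r\to\infty$. Since $\mu_0$ was arbitrary, $v(0,\cdot)=0$.

*The case of large $\theta$.* Let $\theta\ge1$ and $Q=\sup q$. By (3.21) and the Arzelà-Ascoli theorem, there is a solution $\widetilde w\ge\inf w$ that satisfies the hypotheses and has $\widetilde w(0,0)=\inf w$. For $\widetilde q=e^{-\widetilde w}$, minimality and (3.19) give
$$(K*\widetilde q)(0,0)=1,\qquad\int_{-r}^0(K_{b(u)}*\widetilde q)(u,0)\,du\le r\quad(r>0).$$
In particular $Q\ge1$. For $|x|\le1/\chi(Q)$, (3.20), (K3) and integration by parts in $u$ yield
$$|\nabla\widetilde w(0,x)|\le C\int_{-\infty}^0e^{\theta u}\{\chi(Q)(K_{b(u)}*\widetilde q)(u,0)+1\}\,du\le C\chi(Q)/\theta,$$
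where $C$ depends only on $d$ and $K$. Hence $\widetilde q(0,\cdot)\ge cQ$ on that ball, and $1\ge cQ/\chi(Q)^d$. So $Q\le Q_*$ for a constant $Q_*$ depending only on $d$ and $K$.

Take $\theta_*=Q_*+1$. The second formula in (3.20) gives
$$\|v(0)\|\le e^{Qr}\|v(-r)\|\le Ce^{(Q-\theta)r},$$
which tends to zero as $r\to\infty$. □

*Proof of Theorem 1(b):* Set $c_*=1/\theta_*$. Fix a path on which the preceding conclusions hold. Either let $y_n=y$ be a common Lebesgue point, or let $y_n\to y$ when $\xi$ and $\pi$ are continuous. In both cases $\xi(y_n+h_nx)\to\xi(y)$ and $\pi(y_n+h_nx)\to\pi(y)$ locally in $L^1(dx)$. Define
$$n(s)=\lfloor ne^{s/(\rho\pi(y))}\rfloor,\qquad w_n(s,x)=V_{n(s)}(y_n+h_nx)-V_*(y),\qquad\theta=\frac\gamma{\rho\pi(y)}.$$
Then $h_{n(s)}/h_n\to b(s)$, and $\Gamma_{n(s')}-\Gamma_{n(s)}\to(s'-s)/\pi(y)$.

By Lemma 4 and (3.9), the $w_n$ are bounded and asymptotically equicontinuous on compact sets. Every subsequence thus has a further subsequence that converges locally uniformly. Its limit $w$ is bounded and continuous, with Lipschitz constant at most $C/b(s)$ in $x$. By (3.18), along this subsequence
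$$(p_{n(s)}-\pi)(y_n+h_nx)\to\pi(y)\{e^{-w(s,x)}-1\},$$
boundedly and locally in $L^1(dx)$. Passing to the limit in (3.9) shows that $w$ solves (3.19).

Lemma 5 gives $w=0$, and hence $V_n(y_n)\to V_*(y)$. The null set does not depend on $y$ or on $(y_n)$. In the continuous case, compactness of $\mathcal Y$ turns this statement into uniform convergence. □

### 3.5 Necessity

*Proof of Theorem 1(c):* Suppose that $nh_n^d\le C_0\log n$ along a subsequence, thinned so that $\sum n^{-1/4}<\infty$. For an integer $R\ge1$, partition $\mathcal Y$ into dyadic cubes of side $l$, where
$$R(C_0n^{-1}\log n)^{1/d}\le l<2R(C_0n^{-1}\log n)^{1/d}.$$
Thus $l\ge Rh_n$. Put $\varepsilon=c_0R^{-d}$ with $0<c_0\le1$, and $n'=\lfloor(1+\varepsilon)n\rfloor$.

Let $W_k$ count the cubes containing none of $Y_n,\dots,Y_k$. By (A3)(ii), $W_k$ decreases by one with conditional probability at most $CW_kl^d$, and otherwise stays fixed. Hence
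$$\mathbb E\Big(\frac1{W_{k+1}+1}\,\Big|\,\mathcal F_k\Big)\le\frac{1+Cl^d}{W_k+1},\qquad\Pr(W_{n'}=0)\le l^de^{C\varepsilon nl^d}.$$
If $c_0$ is small, independently of $R$, the last bound is at most $n^{-1/4}$ for large $n$. So almost surely, for every $R$ and all large $n$ in the subsequence, some cube is not visited during $[n,n']$. Let $y$ be its center.

Consider a path on which $V_t$ converges uniformly. Then $V_t$ is bounded, and the jump probabilities are bounded below. By (3.5), every cube receives at most $C'nl^d$ visits during $[n,n']$, where $C'$ depends on the path but not on $R$. Summing (K1) over the other cubes and their reflections gives
$$S_{n'}(y)-S_n(y)\le CC'(l/h_n)^de^{-l/(2h_n)}\le CC'e^{-R/4}.$$
Consequently $V_{n'}(y)-V_n(y)\le CC'e^{-R/4}-cR^{-d}$. For large $R$ this is a fixed negative number, which contradicts uniform convergence.

Now suppose that $nh_n^d\le C_0$ along a subsequence. Put $\pi_-=\inf\pi$, and choose $R$ so that $K$ has mass at most $\pi_-/8$ outside the ball of radius $R$. Let $n'=\lfloor(1+\varepsilon)n\rfloor$ and $\Gamma=\Gamma_{n'}-\Gamma_n$. Take $\varepsilon$ so small that the balls of radius $Rh_n$ about $Y_{n+1},\dots,Y_{n'}$ have total volume at most $1/4$.

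Outside these balls, $S_{n'}-S_n$ has integral at most $\pi_-\Gamma/8$. It therefore exceeds $\pi_-\Gamma/2$ on a further set of volume at most $1/4$. Thus $V_{n'}-V_n\le-\pi_-\Gamma/2$ on at least half of $\mathcal Y$. Since $\Gamma\to\rho\log(1+\varepsilon)>0$, the sequence is not Cauchy in measure. □

### 3.6 Practical Issues

The theorem bears on three choices in an implementation.

- *Choice of the bandwidth.* For $h_t\propto\delta_t^\gamma$ and either kernel, (3.2) holds exactly when $\gamma<1/d$. For $\gamma\ge1/d$ the estimate does not even converge in measure. Removing the normalization is therefore not enough: when $d=2$, the range $1/2<\gamma\le1$ must also be replaced by $0<\gamma<1/2$.

- *Choice of the sampler.* Suppose that the reference measure on $\mathcal X$ is finite, and that $\psi$ and the Metropolis-Hastings proposal density are bounded above and away from zero. Then (A3) holds for every measurable $\lambda$ for which (A1) holds. Indeed, changing $V$ to $V'$ changes each acceptance probability by a factor of at most $e^{2\|V-V'\|}$ in either direction, which gives (i). The density of accepted moves is comparable to $\min\{1,e^{V(\lambda(x))-V(\lambda(x'))}\}$, and the image of the reference measure has a density comparable to $\xi$. This gives (ii). It also gives the lower bound $c\,p_V(\lambda(x'))/\|p_V\|$ for that density of moves, and hence (iii) with $m=1$.

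- *Choice of the batch size.* Any fixed $M$, including $M=1$, is allowed. The chain need not reach equilibrium between updates.

## 4. APPLICATION TO SPATIAL AUTOLOGISTIC MODELS

For spins $s_i\in\{-1,1\}$ on a finite graph, let
$$\psi(y,\mathbf s)=\exp\Big\{\alpha\sum_is_i+\frac\beta2\sum_i\sum_{j\sim i}s_is_j\Big\},\qquad\varphi(y)=\sum_{\mathbf s}\psi(y,\mathbf s).$$
Here $y=(\alpha,\beta)$ ranges over a compact rectangle, which we identify with $\mathcal Y$. With $\lambda(y,\mathbf s)=y$, the marginal $\xi\propto\varphi$ is continuous and positive. The sampler of Liang (2007) chooses with equal probabilities between a Gibbs sweep over $\mathbf s$ and a normal random walk Metropolis step on $y$.

**Corollary 1.** *Use this sampler in the corrected algorithm, with uniform $\pi$, either kernel, and sequences satisfying (A2) and (3.2). Then almost surely $V_t-\log\varphi$ converges uniformly to a constant. Moreover, let the prior be proportional to $\varphi^{-\tau}$ for a fixed $\tau\ge0$. Then the ratio of the approximate posterior density, proportional to $\psi(y,\mathbf s)e^{-(1+\tau)V_t(y)}$, to the exact posterior density tends to one almost surely, uniformly in $y$ and in the data $\mathbf s$.*

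*Proof:* The Gibbs sweep does not depend on $V$ and leaves $y$ fixed. Both $\psi$ and the proposal density are bounded above and away from zero on the rectangle. So (A3)(i) and (ii) follow as in Section 3.6.

A sweep reaches each configuration with probability at least $c$. A subsequent Metropolis step has density at least $c\,p_V/\|p_V\|$. This gives (A3)(iii) with $m=2$, and Theorem 1(b) applies with $d=2$. The logarithm of the posterior ratio is at most $2(1+\tau)\|V_t-V_*\|$ in absolute value. □

## 5. DISCUSSION

Under (A1)–(A3), with the logistic kernel and continuous densities in one or two dimensions, corrected CCMC is strongly uniformly consistent under exactly the bandwidth condition required for independent data. The dependence of the samples and the feedback from the estimate do not move the threshold.

Two gaps remain in Theorem 1. For the normal kernel, the necessary and the sufficient conditions differ by a factor $(\log\log t)^{d/2}$, which enters only in Case 2 of Lemma 4. For $d\ge3$ and large $\rho$, we have proved boundedness and convergence in every finite $L^r$, but not pointwise convergence. That would follow from an extension of Lemma 5 to all $\theta>0$.

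The theorem also leaves aside gains not of order $1/t$, proposals of short range, marginal densities that vanish, and rates of convergence. Finally, it treats $V_t$ as an exactly evaluated sum of kernels. The error from storing this sum on a lattice needs a separate analysis.

## REFERENCES

Atchadé, Y. F., and Liu, J. S. (2010), "The Wang-Landau Algorithm in General State Spaces: Applications and Convergence Analysis," *Statistica Sinica*, 20, 209–233.

Badanin, A., and Rogacheva, O. (2026), "Metadynamics and Replicator Equations," arXiv:2611.36619.

Benaïm, M., and Bréhier, C.-E. (2019), "Convergence Analysis of Adaptive Biasing Potential Methods for Diffusion Processes," *Communications in Mathematical Sciences*, 17, 81–130.

Benaïm, M., Bréhier, C.-E., and Monmarché, P. (2020), "Analysis of an Adaptive Biasing Force Method Based on Self-Interacting Dynamics," *Electronic Journal of Probability*, 25; arXiv:1910.04428.

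Benveniste, A., Métivier, M., and Priouret, P. (1990), *Adaptive Algorithms and Stochastic Approximations*, Berlin: Springer.

Bertrand-Retali, M. (1978), "Convergence uniforme d'un estimateur de la densité par la méthode du noyau," *Revue Roumaine de Mathématiques Pures et Appliquées*, 23, 361–385.

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987), *Regular Variation*, Cambridge: Cambridge University Press.

Bussi, G., Laio, A., and Parrinello, M. (2006), "Equilibrium Free Energies from Nonequilibrium Metadynamics," *Physical Review Letters*, 96, 090601.

Dama, J. F., Parrinello, M., and Voth, G. A. (2014), "Well-Tempered Metadynamics Converges Asymptotically," *Physical Review Letters*, 112, 240602.

Deheuvels, P. (1974), "Conditions nécessaires et suffisantes de convergence ponctuelle presque sûre et uniforme presque sûre des estimateurs de la densité," *Comptes Rendus de l'Académie des Sciences de Paris*, Series A, 278, 1217–1220.

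Fort, G., Jourdain, B., Kuhn, E., Lelièvre, T., and Stoltz, G. (2015), "Convergence of the Wang-Landau Algorithm," *Mathematics of Computation*, 84, 2297–2327.

Freedman, D. A. (1975), "On Tail Probabilities for Martingales," *The Annals of Probability*, 3, 100–118.

Gidas, B., and Spruck, J. (1981), "A Priori Bounds for Positive Solutions of Nonlinear Elliptic Equations," *Communications in Partial Differential Equations*, 6, 883–901.

Hairer, M., and Mattingly, J. C. (2011), "Yet Another Look at Harris' Ergodic Theorem for Markov Chains," in *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Basel: Birkhäuser, pp. 109–117.

Laio, A., and Parrinello, M. (2002), "Escaping Free-Energy Minima," *Proceedings of the National Academy of Sciences*, 99, 12562–12566.

Liang, F. (2007), "Continuous Contour Monte Carlo for Marginal Density Estimation With an Application to a Spatial Statistical Model," *Journal of Computational and Graphical Statistics*, 16, 608–632.

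Liang, F. (2009), "Improving SAMC Using Smoothing Methods: Theory and Applications to Bayesian Model Selection Problems," *The Annals of Statistics*, 37, 2626–2654.

Liang, F., Liu, C., and Carroll, R. J. (2007), "Stochastic Approximation in Monte Carlo Computation," *Journal of the American Statistical Association*, 102, 305–320.

Wang, F., and Landau, D. P. (2001), "Efficient, Multiple-Range Random Walk Algorithm to Calculate the Density of States," *Physical Review Letters*, 86, 2050–2053.

Ying, Y., and Zhou, D.-X. (2017), "Unregularized Online Learning Algorithms With General Loss Functions," *Applied and Computational Harmonic Analysis*, 42, 224–244.

Zhou, C., Schulthess, T. C., Torbrügge, S., and Landau, D. P. (2006), "Wang-Landau Algorithm for Continuous Models and Joint Density of States," *Physical Review Letters*, 96, 120201.
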